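# Which History-Dependent Constitutive Laws Can Two Potentials Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural constitutive models are often built from an energy and a convex dissipation potential, with internal variables learned from data. We determine which strain-to-stress maps such models can approximate, uniformly over loading paths of bounded duration and rate, when the number of internal variables is unrestricted. If the initial state need not minimize the energy, two input-convex networks with one hidden layer each approximate every continuous causal law, including laws that deliver work on closed cycles. If it must minimize the energy, objective energies that are polyconvex at fixed internal variables approximate exactly the initially unstressed, non-aging laws with nonnegative work. If the energy is also jointly convex in the strain and the internal variables, nonnegative work is replaced by a viscous form of Drucker's postulate. This condition is necessary and sufficient, and it reduces to explicit inequalities on stress and strain. It extends to jointly polyconvex energies for laws of bounded stress rate.

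## 1 Introduction

The macroscopic stress in an inelastic material depends on the history of strain. In the theory of generalized standard materials [13], this history is carried by internal variables, whose evolution is determined by an energy and a convex dissipation potential. The Clausius–Duhem inequality then holds automatically. This has made the theory a common basis for machine learning, with both potentials represented by convex neural networks [1, 10].

Raj, Cao, Stuart and Bhattacharya [17] use this approach to learn the Taylor-averaged response of a magnesium polycrystal. They ask for objectivity, polyconvexity [2] and growth of the energy. Their history-dependent energy is a shallow network that is jointly convex in the minors of the deformation gradient and the internal variables. They observe that the homogenized law is not known to possess any potentials, and they conclude by suggesting that the method can capture any history-dependent response.

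Both remarks concern the set of laws that two potentials can reach. Approximation theorems for convex functions do not describe this set, because they start from potentials that are already given. Here we start from stress and strain alone. The contributions are as follows.

**(C1)** Shallow input-convex two-potential networks approximate every continuous causal law, provided the initial state is unconstrained, as it is in [17]. Objective, jointly polyconvex models do the same.

Universal approximation is known for convex functions [5] and for classes of polyconvex hyperelastic energies [11, 12]. History-dependent laws have been approximated by finite-state models or finite encodings [3, 4, 16], without requiring two potentials. We borrow from Boyd and Chua [4] the use of linear filters to separate histories.

**(C2)** When the initial state minimizes the energy, the only restrictions are zero initial stress, absence of aging and nonnegative work. Polyconvexity at fixed internal variables and a quadratic dissipation potential add none.

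Exact realization by a gradient system requires reciprocity, in both the linear theory [21] and the nonlinear theory [6, 20]. We show that this requirement disappears under uniform approximation. The proof uses supplied work as a stored energy, following Willems [21], and flattens a metric by Nash embedding, as Tao [19] did for potential wells.

**(C3)** When the energy is also jointly convex, the approximable laws are characterized by a viscous form of Drucker's postulate. Shallow networks reach all of them.

Drucker's postulate [8] is classically used to deduce convexity and normality. Equivalences such as that of Eve, Reddy and Rockafellar [9] take the internal variables as given, whereas we must construct them. Two earlier ideas motivate the construction. One is the recovery of a convex function from supporting planes [18, §24]. The other is that interpolation conditions for two convex functions simplify when the dimension is free [7].

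**(C4)** The criterion is converted into explicit work inequalities, which give error bounds independent of network size.

Jones and Fuhg [14] ask what restrictions thermodynamic structure places on expressiveness, and study the question numerically. Our examples show that convex models with an energy-minimizing initial state cannot learn a simple damage law, yet can learn a law that violates Onsager symmetry.

Section 2 defines the model classes and derives the work inequality. Section 3 presents the construction. Section 4 states the theorems and examples, and Section 5 discusses their limits. The longer proofs are in the Appendix.

## 2 Mathematical Framework

Fix $T,L>0$. Let $\mathcal K$ be the set of $L$-Lipschitz strain paths $e:[0,T]\to\mathbb R^m$ with $e(0)=0$, extended by zero to negative times. The *history* at time $t$ is $e^t(\tau)=e(t-\tau)$, $\tau\in[0,T]$. Both $\mathcal K$ and the set $X$ of histories are compact in the supremum norm $\|\cdot\|$. Note that $\|e^t\|$ is nondecreasing in $t$. Throughout, $\mathcal K'$ is a nonempty closed subset of $\mathcal K$, and $X'$ is its set of histories.

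A *law* on $\mathcal K'$ is a continuous map $(t,e)\mapsto\sigma_e(t)\in\mathbb R^m$ that is causal: $\sigma_e(t)$ depends only on $t$ and $e|_{[0,t]}$. It is *non-aging* if $\sigma_e(t)=\sigma(e^t)$ for some function on $X'$. By compactness, that function is continuous.

### 2.1 Two-Potential Models

A *model* consists of an energy $W(e,\xi)$ that is bounded below and a convex dual dissipation potential $D$ on $\mathbb R^n$ with $D\ge0=D(0)$. Both have locally Lipschitz gradients. The response is

$$
\sigma=\partial_eW(e,\xi),\qquad d=-\partial_\xi W(e,\xi),\qquad \dot\xi=\nabla D(d),\qquad \xi(0)=0. \tag{2.1}
$$

We require solutions to exist on $[0,T]$ for all paths under consideration. The response is then a law, and the trajectories lie in a compact set. By Gronwall's inequality, locally uniformly small changes of $\nabla W$ and $\nabla D$ preserve existence and change the response by a uniformly small amount. We call this *continuous dependence*.

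A *uniform limit of models* is a limit of their responses on $[0,T]\times\mathcal K'$. The dimension $n$ may vary along the sequence.

**Normalization.** A model is *normalized* if $W\ge0=W(0,0)$. Its initial state is then a stress-free equilibrium, so its response is non-aging. Since $d\cdot\nabla D(d)\ge D(d)$,

$$
\int_0^t\sigma\cdot\dot e\,dr=W(e(t),\xi(t))+\int_0^td\cdot\dot\xi\,dr\ \ge\ \int_0^tD(d)\,dr\ \ge 0. \tag{2.2}
$$

**Objectivity, Polyconvexity and Material Stability.** In the *finite-strain setting*, $e=\frac12(\mathbf C-\mathbf I)$ with $\mathbf C=\mathbf F^\top\mathbf F$, and $\sigma$ is the second Piola–Kirchhoff stress. We assume that $\mathbf C$ is positive definite along $\mathcal K'$. A model is *admissible* if:

- its energy $W(\mathbf F,\xi)$, defined for $\det\mathbf F>0$, is objective and is polyconvex for each $\xi$;
- $W/|\mathbf F|^3\to\infty$ as $|\mathbf F|\to\infty$, and $W\to\infty$ as $\det\mathbf F\to0^+$;
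- $D$ is strongly convex with Lipschitz gradient.

These include the physical requirements of [17, §2]. In particular, the primal dissipation potential is $C^1$, strictly convex and minimized at zero.

**Input Convexity.** A model is *input-convex* if $W(e,\xi)=g(\mathsf M(e),\xi)$, where $g$ is jointly convex with locally Lipschitz gradient. We consider two cases.

- In the *convex case*, $\mathsf M(e)=e$. We set $\mathcal N=\{0\}$.
- In the *polyconvex case*, $e=\mathbf F-\mathbf I$ and $\mathsf M(e)=(\mathbf F,\operatorname{adj}\mathbf F,\det\mathbf F)$. The strain ranges over all $3\times3$ matrices, or over the symmetric ones as in [17]. We let $\mathcal N$ be the space of functions $H\mapsto A\cdot\operatorname{adj}H+\alpha\det H$.

In the second case we impose no constraint on $\det\mathbf F$. It is automatically positive if $LT<1$.

**Networks.** A *network* is a function $c_0+\sum_ic_i(a_i\cdot x+b_i)_+^2$ with $c_i\ge0$ for $i\ge1$. This is the architecture of [17, §3.2]. A *network model* is an input-convex model in which $g$ and $D$ are strongly convex networks. We omit the hydrostatic split and the fixed growth terms of [17].

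### 2.2 A Work Inequality for Input-Convex Models

Define the excess work

$$
E_e(s,t)=\int_s^t\big(\sigma_e(r)-\sigma_e(s)\big)\cdot\dot e(r)\,dr .
$$

One form of Drucker's postulate is $E_e(s,t)\ge0$. For causal quantities $\psi_e(t)\ge0$ and $N_{e,t}\in\mathcal N$, put

$$
\Delta_e(s,t)=E_e(s,t)-N_{e,s}\big(e(t)-e(s)\big)-\int_s^t\big(\psi_e(r)-\psi_e(s)\big)\,dr. \tag{2.3}
$$

Consider an input-convex model. Let $\psi=D(d)$, and let $\Sigma=\partial_{\mathsf M}g$ at time $s$. Expanding the minors gives

$$
\Sigma\cdot\big(\mathsf M(e(s)+H)-\mathsf M(e(s))\big)=\sigma_e(s)\cdot H+N_{e,s}(H),\qquad N_{e,s}\in\mathcal N .
$$

The function $g$ lies above its tangent plane at time $s$. Combining this with $\dot W=\sigma\cdot\dot e-d\cdot\dot\xi$, and then using convexity of $D$, we obtain

$$
E_e(s,t)-N_{e,s}\big(e(t)-e(s)\big)\ge\int_s^t\big(d(r)-d(s)\big)\cdot\nabla D(d(r))\,dr\ge\int_s^t\big(\psi_e(r)-\psi_e(s)\big)\,dr. \tag{2.4}
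$$

Thus $\Delta_e(s,t)\ge0$. If the model is normalized, then $\psi_e(0)=0$, and (2.2) allows us to take $N_{e,0}=0$. Our main task is to prove a converse.

## 3 Methodology

Section 3.1 records the history with Maxwell elements. Section 3.2 reduces general convex potentials to networks. Section 3.3 builds potentials with a prescribed stress. We fix a smooth convex function $\Gamma$ with $\Gamma=0$ on $(-\infty,0]$ and $\Gamma'=1$ on $[1,\infty)$.

### 3.1 Recording the History

For $a\in X$ and $j=1,2,\dots$, let

$$
q_j(a)=a(0)-j\int_0^T\exp(-j\tau)\,a(\tau)\,d\tau .
$$

Along a path, $q_j(t):=q_j(e^t)$ solves $\dot q_j=\dot e-jq_j$. Substituting for $\dot e$ gives

$$
\int_s^t\Big[(q_j-q_j(s))\cdot\dot e-\tfrac j2\big(|q_j|^2-|q_j(s)|^2\big)\Big]dr
=\tfrac12|q_j(t)-q_j(s)|^2+\tfrac j2\int_s^t|q_j-q_j(s)|^2dr. \tag{3.1}
$$

**Lemma 3.1.** *The maps $q_j$ separate the points of $X$. For every $\delta>0$ there are $J$ and $\rho>0$ such that $q=(q_1,\dots,q_J)$ satisfies*

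$$
|q(a)-q(b)|\le4\rho\quad\Longrightarrow\quad\|a-b\|\le\delta .
$$

*Proof.* Since $a(T)=0$, we have $q_j(a)=-\int_0^T\exp(-j\tau)a'(\tau)\,d\tau$. These exponentials span a dense subspace of $C[0,T]$, which proves separation. The second statement follows from compactness of $\{(a,b):\|a-b\|\ge\delta\}$. ∎

### 3.2 Reduction to One Hidden Layer

Our networks are not dense among convex functions. In one dimension their second derivatives are sums of two nonnegative monotone functions, so they cannot approximate $|x|$. Additional internal variables remove this limitation.

**Lemma 3.2.** *Every input-convex model with $g\ge0=g(\mathsf M(0),0)$ is a uniform limit of normalized network models.*

The proof is in Appendix A.1.

### 3.3 Convex Potentials with Prescribed Stress

We take the energy to be a smoothed maximum of finitely many planes, each labelled by a history. The slope of a plane is the stress of that history, and its height is an internal variable. Weak Maxwell elements recognize the current history and cause the matching plane to rise until it touches the maximum.

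Raising a plane costs almost no energy while it is below the maximum. Afterwards the plane sinks, at a rate equal to the value of $\psi$ at its history. The inequality $\Delta\ge0$ keeps an old plane from overtaking the current one.

**Proposition 3.3.** *For every $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon,m,T,L$, with the following property. Let $\sigma:X'\to\mathbb R^m$, $\psi:X'\to[0,\infty)$ and $N:X'\to\mathcal N$ be continuous and vanish at the zero history. Suppose that*

$$
\Delta_e(s,t)\ge-\eta(t-s)\qquad(e\in\mathcal K',\ 0\le s<t\le T). \tag{3.2}
$$

*Then there is a normalized network model whose stress, for all $e\in\mathcal K'$ and all $t$, lies within $\varepsilon$ of the convex hull of*

$$
\big\{\sigma(e^s)+\nabla N_{e^s}(e(t)-e(s))\ :\ 0\le s\le t,\ \|e^t-e^s\|\le\varepsilon\big\}.
$$

The proof is in Appendix A.2.

## 4 Results and Discussion

We treat three classes in order of increasing restriction.

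- **(R1)** Without normalization, every law can be approximated (Section 4.1).
- **(R2)** Normalization imposes nonnegative work (Section 4.2).
- **(R3)** Normalization with input convexity imposes the viscous Drucker condition (Section 4.3).

### 4.1 Universal Approximation

**Theorem 4.1.** *Let $\sigma$ be any law on $\mathcal K'$.*

*(a) It is a uniform limit of network models, in both the convex and the polyconvex case.*

*(b) In the finite-strain setting, it is a uniform limit of admissible models whose energies are jointly convex functions of $(\mathbf F,\det\mathbf F,\xi)$.*

The proof is in Appendix A.3.

**Remark 4.2.** The theorem applies to $\sigma=-e$, and to $\sigma=-q_1$, which delivers work on every nontrivial closed cycle. The approximating models satisfy the Clausius–Duhem inequality by spending energy stored in the initial state.

A nonquadratic $D$ is essential in the convex case. If $W$ is convex and $D=\frac12|d|^2$, any two processes satisfy $\int_0^T(\sigma_1-\sigma_2)\cdot(e_1-e_2)\,dt\ge\frac12|\xi_1(T)-\xi_2(T)|^2$, which excludes $\sigma=-e$.

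### 4.2 Normalized Models

**Theorem 4.3.** *For a law on $\mathcal K'$ in the finite-strain setting, the following are equivalent.*

1. *It is a uniform limit of normalized models.*
2. *It is non-aging, $\sigma(0)=0$, and $\int_0^t\sigma_e\cdot\dot e\,dr\ge0$ for all $e\in\mathcal K'$ and all $t$.*
3. *It is a uniform limit of normalized admissible models with $D(d)=\frac12|d|^2$.*

The proof is in Appendix A.4.

**Remark 4.4.** A continuous homogenized law that satisfies condition 2 has approximate potentials of any accuracy, whether or not the microscopic flow rules are associative. The theorem also applies to every smooth objective hyperelastic energy minimized at the identity, including those that are not rank-one convex. Polyconvexity at fixed $\xi$ therefore places no restriction on the limiting response.

### 4.3 Normalized Input-Convex Models

**Definition 4.5.** A law on $\mathcal K$ satisfies the *viscous Drucker condition* if there are causal quantities $\psi_e(t)\in[0,\infty]$ and $N_{e,t}\in\mathcal N$, both zero at $t=0$ and with $\psi_e$ measurable in time, such that

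$$
E_e(s,t)\ \ge\ N_{e,s}\big(e(t)-e(s)\big)+\int_s^t\big(\psi_e(r)-\psi_e(s)\big)\,dr \tag{4.1}
$$

whenever $e\in\mathcal K$, $0\le s<t\le T$ and $\psi_e(s)<\infty$.

In the convex case $N=0$, and the choice $\psi=0$ gives Drucker's postulate.

**Theorem 4.6.** *For a law on $\mathcal K$, consider the following statements.*

1. *There is a sequence of normalized input-convex models whose responses converge to it, uniformly in time along each individual path.*
2. *It is non-aging, $\sigma(0)=0$, and it satisfies the viscous Drucker condition.*
3. *It is a uniform limit of normalized network models.*

*In the convex case these are equivalent. In the polyconvex case $3\Rightarrow1\Rightarrow2$, and all three are equivalent if the stress rate is bounded, that is, if $|\sigma_e(t)-\sigma_e(s)|\le\Lambda|t-s|$ for some $\Lambda$ and all $e,s,t$.*

The proof is in Appendix A.5.

In the convex case the unknown $\psi$ can be eliminated. Set $\psi^{(0)}=0$ and

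$$
\psi^{(k+1)}_e(s)=\sup\ \frac1{t-s}\Big(\int_s^t\psi_f^{(k)}(r)\,dr-E_f(s,t)\Big), \tag{4.2}
$$

where the supremum is over $t\in(s,T)$ and all $f\in\mathcal K$ that agree with $e$ on $[0,s]$. Set $\psi_e^{(k+1)}(T)=0$. The numbers $\Theta_k=\psi_e^{(k)}(0)$ do not depend on $e$ and are determined by stress and strain alone.

**Corollary 4.7.** *In the convex case, a non-aging law with $\sigma(0)=0$ is a uniform limit of normalized network models if and only if $\Theta_k=0$ for all $k$. For any law and any $k\ge1$, every normalized convex model has uniform error at least $\Theta_k/(2kL)$.*

*Proof.* Holding the strain fixed shows that $\psi^{(1)}\ge0$. By induction, $\psi^{(k)}$ increases with $k$. For a fixed increment path and duration, the expression in (4.2) is lower semicontinuous in $(s,e^s)$, by induction and Fatou's lemma. Hence every $\psi^{(k)}$ is lower semicontinuous, and the integrals are defined.

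Any $\psi$ satisfying (4.1) dominates every $\psi^{(k)}$. Conversely, $\sup_k\psi^{(k)}$ satisfies (4.1) by monotone convergence. The first assertion now follows from Theorem 4.6.

Changing the stress by at most $\varepsilon$ changes $E/(t-s)$ by at most $2L\varepsilon$, and hence $\Theta_k$ by at most $2kL\varepsilon$. A normalized convex model has $\Theta_k=0$ by (2.4). ∎

The condition $\Theta_1=0$ says that work is nonnegative. The next example shows that the higher conditions are stronger.

**Example 4.8 (Damage).** Let $m=1$, $LT\ge10$, and

$$
\sigma_e(t)=\frac{e(t)}{1+\max_{r\le t}e(r)^2}.
$$

The stiffness is nonincreasing, so the work is nonnegative. Load at rate $L$ to $e=1$, which takes work $\frac12\log2<0.347$, and hold until time $T-2/L$. From any time during the hold, loading at rate $L$ to $e=3$ gives $E=\frac12\log5-1<-0.194$. Thus $\psi^{(1)}\ge0.097L$ during the hold, and

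$$
\Theta_2\ge L\,\frac{0.097(LT-3)-0.347}{LT-2}\ge0.04L .
$$

Every normalized convex model therefore has error at least $0.01$, or 2% of the peak stress, however many internal variables it has.

**Example 4.9 (Failure of Onsager symmetry).** Let $m\ge2$, let $\Omega\ne0$ be antisymmetric, and let $c=(1,-4,3)$. For $0<\beta\le1$, consider

$$
\sigma=u_1+u_2+u_3,\qquad \dot u_j=\dot e-ju_j-\beta c_j\Omega y,\qquad y=\sum_jc_ju_j,\qquad u_j(0)=0 .
$$

This is a linear viscoelastic law. Its relaxation tensor $\mathbb G$ is not symmetric, since $\mathbb G'''(0)=-36\mathbf I-4\beta\Omega$.

Take $\psi=\frac12\sum_jj|u_j|^2$, and write $\delta v(r)=v(r)-v(s)$. The calculation in (3.1) gives

$$
\Delta_e(s,t)=Q+\beta\int_s^t\delta y\cdot\Omega y(s)\,dr,\qquad Q=\tfrac12\sum_j\Big(|\delta u_j(t)|^2+j\int_s^t|\delta u_j|^2dr\Big).
$$

Let $x=\sum_jc_ju_j/j$. Since $\sum c_j=\sum c_j/j=0$, both $\dot x$ and $\dot y$ are linear functions of $u$ alone. For $v=x$ or $v=y$, it follows that

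$$
\delta v(r)=(r-s)\dot v(s)+O(\sqrt Q)\qquad(s\le r\le t),
$$

with constants depending only on $T$ and $\Omega$. Taking $r=t$ gives $(t-s)|\dot v(s)|=O(\sqrt Q)$, and then $\sup_r|\delta y(r)|=O(\sqrt Q)$. Also $\dot x=-(\mathbf I+12\beta\Omega)y$, so $|y|\le|\dot x|$.

Hence $\Delta\ge(1-O(\beta))Q\ge0$ for small $\beta$. By Theorem 4.6, this nonreciprocal law is a uniform limit of normalized convex network models.

## 5 Conclusion

On loading paths of bounded duration and rate, convexity of the two potentials does not by itself restrict the laws that can be approximated. Requiring the initial state to minimize the energy imposes nonnegative work. Joint convexity then imposes a strictly stronger condition, which can be expressed through stress and strain alone.

The theorems concern expressiveness. They give no useful bound on the number of internal variables and make no claim about training. The approximating models depend on $T$ and $L$, so approximation uniformly in time is not covered. We also do not know whether the bound on the stress rate can be removed from the polyconvex case of Theorem 4.6.

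## Appendix A: Proofs

### A.1 Proof of Lemma 3.2

**Step 1: Partial minima of networks.** Let $f$ be $g$ or $D$. It has minimum zero at $x_0=(\mathsf M(0),0)$ or $x_0=0$, respectively. Let $l_0=0$. Let $l_1,\dots,l_k$ be the tangent planes of $f$ at the first $k$ points of a dense sequence, each lowered by $1/k$. Then $\bar l=\max_il_i$ tends to $f$ locally uniformly as $k\to\infty$. Define

$$
P(x,z)=z+\frac{z^2+|x-x_0|^2}{K}+K\sum_{i=0}^k\big(l_i(x)-z\big)_+^2 .
$$

Completing the square shows that $P$ is a strongly convex network. Moreover,

$$
\bar l(x)-\frac1{4K}\le\min_zP(x,z)\le\bar l(x)+\frac{\bar l(x)^2+|x-x_0|^2}{K}.
$$

For large $K$, the minimizer of $P$ is $\big(x_0,-1/(2K+2/K)\big)$, because the terms with $i\ge1$ vanish near that point. Translate $z$ and subtract a constant, so that $P\ge0=P(x_0,0)$.

When differentiable convex functions converge pointwise to a differentiable convex function, their gradients converge locally uniformly [18, Theorem 25.7]. By continuous dependence, we may therefore replace the potentials by

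$$
\min_zP_1(\mathsf M(e),\xi,z)\qquad\text{and}\qquad\min_uP_2(d,u),
$$

with $P_1,P_2$ as above. Call this the reduced model. The minimizers $z_*$ and $u_*$ are Lipschitz functions of the other arguments.

**Step 2: Fast variables.** Introduce two further internal variables $z,y$, with forces $d_z,d_y$, and set

$$
W^\lambda=P_1(\mathsf M(e),\xi,z)+\tfrac\lambda2y^2,\qquad D^\lambda=P_2(d,d_y)+\tfrac\lambda2d_z^2 .
$$

This is a normalized network model. With $u=d_y=-\lambda y$ and $d=-\partial_\xi P_1$, its equations are

$$
\dot\xi=\partial_dP_2(d,u),\qquad\dot z=-\lambda\,\partial_zP_1,\qquad\dot u=-\lambda\,\partial_uP_2(d,u).
$$

Both fast variables start at their minimizers.

Let $v_*$ bound $|\dot\xi|$ in the reduced model. As long as $|\dot\xi|\le v_*+1$, strong convexity gives

$$
\tfrac{d}{dt}|z-z_*|\le-c\lambda|z-z_*|+O(1).
$$

Thus $z-z_*=O(1/\lambda)$ and $\dot z=O(1)$. It follows that $\dot d=O(1)$, and the same argument gives $u-u_*=O(1/\lambda)$.

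By Gronwall's inequality, $\xi$, $\dot\xi$ and the stress differ from those of the reduced model by $O(1/\lambda)$, uniformly in $e$. For large $\lambda$, the assumed bound on $\dot\xi$ therefore persists up to time $T$. ∎

### A.2 Proof of Proposition 3.3

**Step 1: A strict inequality.** Apply Lemma 3.1 with $\delta=\varepsilon$ to obtain $\bar q=(q_1,\dots,q_{J_0})$ and $\rho_0$. Choose $\kappa>0$ with $\kappa|\sum_{j\le J_0}q_j|\le\varepsilon/4$ on $X$. Then choose $\eta>0$ with

$$
26\eta T\le\kappa\rho_0^2,\qquad\eta\le\varepsilon L/4 . \tag{A.1}
$$

These choices depend only on $\varepsilon,m,T,L$. For $a\in X'$, define

$$
\ell_a(x)=\Big(\sigma(a)+\kappa\sum_{j\le J_0}q_j(a)\Big)\cdot x+N_a\big(x-a(0)\big),\qquad
\phi(a)=\psi(a)+\frac\kappa2\sum_{j\le J_0}j|q_j(a)|^2 .
$$

Each $\ell_a$ is an affine function of $\mathsf M(x)$. Both $\ell_a$ and $\phi(a)$ vanish for $a=0$. Along $e\in\mathcal K'$, put

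$$
f_a(t)=\nabla\ell_a(e(t))\cdot\dot e(t)-\phi(a),\qquad w(t)=\int_0^tf_{e^r}(r)\,dr .
$$

Equations (3.1) and (3.2) give

$$
\int_s^tf_{e^s}(r)\,dr\le w(t)-w(s)+\eta(t-s)-\tfrac\kappa2|\bar q(e^t)-\bar q(e^s)|^2 . \tag{A.2}
$$

Taking $s=0$ shows that $w(t)\ge-\eta t$.

**Step 2: Labels and gates.** Choose $\delta>0$ such that, for $a,b\in X'$,

$$
\|a-b\|\le2\delta\quad\Longrightarrow\quad L\max_{|x|\le LT}|\nabla\ell_a(x)-\nabla\ell_b(x)|+|\phi(a)-\phi(b)|\le\eta . \tag{A.3}
$$

Take $q=(q_1,\dots,q_J)$ and $\rho$ from Lemma 3.1 for this $\delta$. Choose $a_1,\dots,a_k$ in $\{a\in X':|q(a)|\ge4\rho\}$ so that the points $q(a_i)$ form a $\rho$-net of the image of this set.

Choose smooth functions $\chi_i$ with values in $[0,1]$ as follows.

- For $i\ge1$, $\chi_i=1$ within distance $2\rho$ of $q(a_i)$, and $\chi_i=0$ beyond distance $3\rho$.
- The function $\chi_0$ vanishes near the origin and equals one outside the ball of radius $\rho$.

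All of them vanish near the origin. Put $\ell_i=\ell_{a_i}$. Put $\phi_i=\phi(a_i)$ if $\|a_i\|>2\delta$, and $\phi_i=0$ otherwise. By (A.3), $0\le\phi(a_i)-\phi_i\le\eta$.

Choose $h\in(0,T]$ such that $|q(e^t)-q(e^s)|\le\rho/2$ whenever $|t-s|\le h$, and set $\theta=\eta h$. Choose $R,c_1>0$ such that $|\ell_i|<R$ and $L|\nabla\ell_i|+\phi_i\le c_1$ on $\{|x|\le LT\}$ for all $i$. Finally, set

$$
c_2=2R+(2c_1+1)T,\qquad B=2c_1+1+c_2/h .
$$

**Step 3: The potentials.** For $S\in\mathbb R^k$, let

$$
G(S)=\max\Big\{p\cdot S-\tfrac\theta2|p|^2\ :\ p_i\ge0,\ \sum_{i=1}^kp_i\le1\Big\}.
$$

This function is convex and nonnegative. Its gradient is the maximizer $p$, which is Lipschitz in $S$. Put $S_0=0$, $\ell_0=0$, $p_0=1-\sum_{i\ge1}p_i$ and $\bar S=\max_{i\ge0}S_i$.

The optimality conditions are $p_i=(S_i-\lambda)_+/\theta$ for $i\ge1$, with $\lambda\ge0$ and $\lambda p_0=0$. They imply $\bar S\le\lambda+\theta$. Consequently,

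$$
\bar S-\theta\le G\le\bar S,\qquad\text{and}\qquad p_i>0\ \Longrightarrow\ S_i\ge\bar S-\theta\quad(0\le i\le k). \tag{A.4}
$$

The internal variables are $\zeta_1,\dots,\zeta_J\in\mathbb R^m$ and $\xi_1,\dots,\xi_k\in\mathbb R$. Write $u_j=e-\zeta_j$ and $S_i=\ell_i(e)-\xi_i-R$, and define

$$
W=\frac\nu2\sum_j|u_j|^2+G(S).
$$

The corresponding $g$ is convex and nonnegative, and it vanishes at the initial state. The forces on $\zeta_j$ and $\xi_i$ are $\nu u_j$ and $p_i$. As a function of these forces, define

$$
D=\frac\nu2\sum_jj|u_j|^2+\mu\sum_{i=1}^k\Big[\phi_i\,\Gamma\Big(\chi_0(u)+\frac{p_i}\mu\Big)+B\,\Gamma\Big(\chi_i(u)-\frac{p_i}\mu\Big)\Big].
$$

Then $D\ge0=D(0)$. The Hessian of $\Gamma(\chi(u)\pm p_i/\mu)$ is a positive semidefinite matrix plus $\Gamma'\nabla^2\chi$. The latter acts only on $u$ and is bounded independently of $\mu$. Hence $D$ is convex when $\mu/\nu$ is small.

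The equations (2.1) are globally Lipschitz in the internal variables. They give $\dot u_j=\dot e-ju_j+O(\mu/\nu)$ and

$$
\dot S_i=\nabla\ell_i(e)\cdot\dot e-\phi_i\,\Gamma'\big(\chi_0(u)+p_i/\mu\big)+B\,\Gamma'\big(\chi_i(u)-p_i/\mu\big). \tag{A.5}
$$

Choose $\nu$, and then $\mu$, so small that $D$ is convex, $\mu kB\le1$, and along all paths

$$
|u(t)-q(e^t)|\le\rho/2,\qquad\nu\Big|\sum_ju_j(t)\Big|\le\varepsilon/4 .
$$

**Step 4: An upper bound.** Fix a path. Say that label $i\ge1$ is *raised* when $\chi_i(u)>p_i/\mu$. At all other times the last term of (A.5) vanishes. A label that has never been raised has $\xi_i\ge0$, so $S_i<0$ and $p_i=0$.

Suppose that $i$ has been raised by time $t$, and let $s\le t$ be the supremum of the times at which this happened. By continuity, $p_i(s)\le\mu$ and $|u(s)-q(a_i)|\le3\rho$. Hence $\|e^s-a_i\|\le\delta$.

If $\phi_i\ne0$, then $\|e^r\|\ge\|e^s\|>\delta$ for $r\ge s$. This forces $|q(e^r)|>4\rho$, and so $\chi_0(u(r))=1$. Whether or not $\phi_i$ vanishes, we obtain $\dot S_i=\nabla\ell_i\cdot\dot e-\phi_i\le f_{e^s}+2\eta$ on $(s,t)$. By (A.2),

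$$
S_i(t)-S_i(s)\le w(t)-w(s)+3\eta(t-s)-\tfrac\kappa2|\bar q(e^t)-\bar q(e^s)|^2 . \tag{A.6}
$$

This also holds for $i=0$, with $s=0$.

Let $t$ be the first time at which $Z(t)=\bar S(t)-w(t)-3\eta t$ attains its maximum on $[0,T]$. Suppose that $\bar S(t)>\theta$. Then $p_0(t)=0$, so a label with $S_i(t)=\bar S(t)$ has $p_i(t)\ge1/k>\mu$. This label has been raised, and its time $s$ satisfies $s<t$. Now (A.6) gives $Z(s)\ge Z(t)$, a contradiction.

Hence $\bar S(t)\le\theta$, and $\max Z\le\theta$ because $w(t)\ge-\eta t$. Therefore

$$
\bar S\le w+4\eta T\quad\text{on }[0,T]. \tag{A.7}
$$

**Step 5: A lower bound.** Raised labels have $p_i<\mu$, so

$$
\dot G=\sum_ip_i\dot S_i\le c_1+\mu kB\le c_1+1 .
$$

Also $\dot S_i\ge-c_1$ and $S_i(0)\ge-2R$. Thus $G-S_i\le c_2$ at all times.

If $\chi_i(u)=1$ and $G-S_i>\theta$, then $p_i=0$ by (A.4), and (A.5) gives $\frac d{dt}(G-S_i)\le-c_2/h$. Consequently, if $\chi_i(u)=1$ throughout $[s-h,s]$, then $S_i(s)\ge G(s)-\theta$.

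Suppose that $|q(e^s)|\ge4\rho$, which implies $s>h$. Choose $i$ with $|q(e^s)-q(a_i)|\le\rho$. Then $\chi_i(u)=1$ on $[s-h,s]$. For times $r\in[s,s+h]$ we have $\|e^r-a_i\|\le\delta$, and hence $\dot S_i\ge f_{a_i}\ge\dot w-\eta$. It follows that

$$
G(s')\ge S_i(s')-\theta\ge G(s)+w(s')-w(s)-\eta(s'-s)-2\theta \tag{A.8}
$$

for $s\le s'\le\min(s+h,T)$.

Given $t$, let $t_0\le t$ be the last time with $|q(e^{t_0})|\le4\rho$. All histories up to $t_0$ have norm at most $\delta$. By (A.3), $w(t_0)\le\eta t_0$, while $G(t_0)\ge0$. If $t_0<t$, divide $[t_0,t]$ into at most $2T/h$ intervals of length at most $h$ and sum (A.8). In either case,

$$
G(t)\ge w(t)-5\eta T . \tag{A.9}
$$

**Step 6: The stress.** Let $i\ge0$ satisfy $p_i(t)>0$, and let $s$ be its time from Step 4. By (A.4) and (A.9), $S_i(t)\ge w(t)-6\eta T$. By (A.7), $S_i(s)\le w(s)+4\eta T$. Substitution in (A.6) gives

$$
\tfrac\kappa2|\bar q(e^t)-\bar q(e^s)|^2\le13\eta T .
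$$

By (A.1) and the choice of $\bar q$, we conclude that $\|e^t-e^s\|\le\varepsilon$.

By (A.1), (A.3) and the choice of $\kappa$, the vector $\nabla\ell_i(e(t))$ lies within $\varepsilon/2$ of $\sigma(e^s)+\nabla N_{e^s}(e(t)-e(s))$. The stress of the model is

$$
\nu\sum_ju_j+\sum_{i=0}^kp_i\nabla\ell_i(e),
$$

so it lies within $3\varepsilon/4$ of the stated convex hull. Lemma 3.2 completes the proof. ∎

### A.3 Proof of Theorem 4.1

**(a)** It suffices to treat the convex case. Adding a small multiple of $|\mathsf M(e)|^2$ to the energy then gives the polyconvex case, by continuous dependence.

We store energy in the model through an extra strain coordinate. On $[0,T+1]$, let

$$
z(t)=\min(t,1),\qquad\bar e(t)=\big(e(t-1),z(t)\big),\qquad\sigma^1(t)=z(t)\,\sigma_e\big((t-1)_+\big).
$$

The paths $\bar e$ form a compact family. Their histories determine $t$, since

$$
\|\bar e^t-\bar e^s\|\ge\min(|t-s|,1). \tag{A.10}
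$$

Every continuous causal quantity on this family is therefore a continuous function of the history.

Given $\varepsilon<1$, take $\eta$ from Proposition 3.3 for this enlarged setting. By uniform continuity, there is $K>0$ with $L|\sigma^1(r)-\sigma^1(s)|\le\eta+K|r-s|$ along all paths. Put

$$
A=2K(T+1),\qquad\bar\sigma=\big(\sigma^1,\ A^2z/K\big),\qquad\psi=Az-2Kt\ge0 .
$$

Both $\bar\sigma$ and $\psi$ vanish initially. With $u=t-s$ and $v=z(t)-z(s)$,

$$
\Delta(s,t)\ge-\eta u-\tfrac K2u^2+\frac{A^2}{2K}v^2-Auv+Ku^2\ge-\eta u .
$$

Proposition 3.3 and (A.10) give a network model whose first stress component is within $\varepsilon+\omega(\varepsilon)$ of $\sigma^1$. Here $\omega$ is a modulus of continuity of $\sigma^1$ in time, which does not depend on $K$.

The internal state at $t=1$ is the same for all paths. Fix $z=1$, translate that state to $\xi=0$, and restart time. The result is a network model with the required accuracy.

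**(b)** Choose $\beta>0$ such that $\sigma+\beta\mathbf C^{-1}\succeq2\mathbf I$ on $[0,T]\times\mathcal K'$. Apply the convex case of (a) to this law, with error less than one. The resulting energy $W_0$ has $\partial_eW_0\succeq\mathbf I$ along all trajectories. Define

$$
W_1(e,\xi)=\min_{H\succeq0}W_0(e+H,\xi).
$$

This is the infimal convolution of $W_0$ with the indicator of a closed convex set, so it is convex with Lipschitz gradient. It is nondecreasing in $e$ for the matrix order. It equals $W_0$ wherever $\partial_eW_0\succeq0$, and hence near all trajectories.

The map $\mathbf F\mapsto\mathbf F^\top\mathbf F$ is convex for the matrix order. Therefore

$$
W(\mathbf F,\xi)=W_1\big(\tfrac12(\mathbf F^\top\mathbf F-\mathbf I),\xi\big)-\beta\log\det\mathbf F+\big(|\mathbf F|^2-R\big)_+^2
$$

is jointly convex in $(\mathbf F,\det\mathbf F,\xi)$. It is objective, bounded below, and has the required growth. For large $R$, the last term vanishes along all paths. The logarithm contributes the stress $-\beta\mathbf C^{-1}$ and does not affect $\xi$. ∎

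### A.4 Proof of Theorem 4.3

The implication $3\Rightarrow1$ is immediate, and $1\Rightarrow2$ follows from Section 2.1. Assume 2 and fix $\varepsilon>0$.

**Step 1: Positive work.** Let $\tilde\sigma=\sigma+\kappa q_1$, where $\kappa>0$ and $\kappa|q_1|\le\varepsilon$. Its work is at least $\frac\kappa2|q_1(t)|^2+\kappa\int_0^t|q_1|^2dr$. This bound is continuous in $(t,e)$ and vanishes only at the zero history. By compactness, there is $c>0$ such that

$$
|\tilde\sigma(e^t)|\ge\varepsilon\quad\Longrightarrow\quad\int_0^t\tilde\sigma\cdot\dot e\,dr\ge3c. \tag{A.11}
$$

By Lemma 3.1 and the Stone–Weierstrass theorem, there is a polynomial map $\Pi$ of $q=(q_1,\dots,q_J)$ with $|\Pi(q)-\tilde\sigma|\le\min(\varepsilon,c/(LT))$ on $X'$. Choose $\nu>0$ with $\nu|\sum_jq_j|\le\varepsilon$.

**Step 2: A state-dependent mobility.** Take the state $x=(z,u_1,\dots,u_J,w)$. Here $z$ and $u_j$ are symmetric matrices, $\mathbf Z=\mathbf I+2z$ is positive definite, and $w\in\mathbb R$. For large $k$, let

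$$
V(\mathbf F,x)=\frac k2\Big[\operatorname{tr}(\mathbf Z^{-1}\mathbf C)-\log\det(\mathbf Z^{-1}\mathbf C)-3\Big]+\frac\nu2|u|^2+c\,\Gamma(w/c).
$$

This energy is nonnegative, vanishes at $(\mathbf I,0)$, and is objective and polyconvex in $\mathbf F$. Define a symmetric positive semidefinite mobility $A(x)$ by

$$
d\cdot A(x)d=k\Big|d_z+\sum_jd_{u_j}+d_w\Pi(u)\Big|^2+\frac1\nu\sum_jj|d_{u_j}|^2 .
$$

The system $\dot x=-A(x)\partial_xV$, $x(0)=0$, reads

$$
\dot z=v,\qquad\dot u_j=v-ju_j,\qquad\dot w=\Pi(u)\cdot v,
$$

where

$$
\frac vk=2k\,\mathbf Z^{-1}(e-z)\mathbf Z^{-1}-b,\qquad b=\nu\sum_ju_j+\Gamma'(w/c)\,\Pi(u). \tag{A.12}
$$

We claim that $v$ is bounded independently of $k$ and $e$. Choose $r_0,\alpha_1,\alpha_2>0$ such that, whenever $|z-e(t)|\le r_0$, the matrix $\mathbf Z$ is positive definite and $H\mapsto2\mathbf Z^{-1}H\mathbf Z^{-1}$ has spectrum in $[\alpha_1,\alpha_2]$. Note that $v(0)=0$.

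Consider the maximal interval on which $|z-e|\le r_0$ and $|v|\le\alpha_2L/\alpha_1+2$. There $b$ and $\dot b$ are $O(1)$, so (A.12) gives $e-z=O(1/k)$. Differentiating (A.12) gives

$$
\frac1{2k}\frac d{dt}|v|^2\le k|v|\big(\alpha_2L-\alpha_1|v|\big)+O(1)|v| .
$$

For large $k$, this keeps $|v|\le\alpha_2L/\alpha_1+1$. The interval is therefore all of $[0,T]$.

Since $z-e=O(1/k)$, we have $u=q(e^t)+O(1/k)$. Integration by parts then gives

$$
w(t)=\int_0^t\Pi(q(e^r))\cdot\dot e\,dr+O(1/k).
$$

The stress is

$$
\partial_eV=k(\mathbf Z^{-1}-\mathbf C^{-1})=(b+v/k)\,\mathbf Z\mathbf C^{-1}=b+O(1/k).
$$

If $|\tilde\sigma|\ge\varepsilon$, then (A.11) gives $w\ge c$ for large $k$, so $\Gamma'(w/c)=1$. If $|\tilde\sigma|<\varepsilon$, we use only $0\le\Gamma'\le1$. In both cases $|b-\tilde\sigma|\le3\varepsilon+O(1/k)$. Fix $k$ so that the stress is within $5\varepsilon$ of $\sigma$.

Add a small multiple of the identity to $A$, making it positive definite. By Gronwall's inequality, the error remains below $6\varepsilon$, and the trajectories remain in a compact subset $\mathcal X$ of the state space.

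**Step 3: A constant mobility.** The state space is open and convex, so it is diffeomorphic to a sphere with one point removed. Give the sphere a smooth metric that equals $A^{-1}$ near $\mathcal X$. Every compact smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space [15]. Let $\iota$ be such an embedding into $\mathbb R^n$, with $\iota(0)=0$.

Near $\iota(\mathcal X)$, let $\pi$ be the nearest-point projection onto the embedded sphere, followed by $\iota^{-1}$. Let $\chi$ be a smooth cutoff with values in $[0,1]$ that equals one near $\iota(\mathcal X)$. Choose its support to be compact and contained in the set where $\pi$ is smooth and takes values in the state space. Define

$$
W(\mathbf F,\xi)=\chi(\xi)V(\mathbf F,\pi(\xi))+(1-\chi(\xi))V(\mathbf F,0)+\big(|\mathbf F|^2+|\xi|^2-R\big)_+^2 .
$$

Take $R$ so large that the last term vanishes near all trajectories. With $D=\frac12|d|^2$, this model is normalized and admissible.

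On the embedded sphere, the Euclidean gradient of $V\circ\pi$ is tangent and equals the Riemannian gradient of $V$. Hence $\xi=\iota(x)$ solves (2.1), and it gives the same stress. ∎

### A.5 Proof of Theorem 4.6

We need two lemmas. The first is used only in the polyconvex case.

**Lemma A.1.** *A nonzero $N\in\mathcal N$ takes a positive value in every ball about zero. There is a constant $c$ such that, for all $N\in\mathcal N$, $R>0$ and $|H|\le R$,*

$$
|\nabla N(H)|\le cR^{-2}|H|\max_{|H'|\le R}N(H').
$$

*Proof.* The strain space has a basis of rank-one matrices, and $N$ is affine in each of these directions. Its mean over any centered parallelepiped with edges in these directions is therefore $N(0)=0$. A nonzero polynomial with zero mean takes a positive value.

For $R=1$, the estimate follows from compactness of the unit sphere of $\mathcal N$ and from $\nabla N(0)=0$. The general case follows because $\mathcal N$ is invariant under dilations. ∎

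**Lemma A.2.** *Suppose that statement 2 of Theorem 4.6 holds with $(\psi,N)$. For every $\eta>0$ there are continuous maps $\bar\psi:X\to[0,\infty)$ and $\bar N:X\to\mathcal N$, vanishing at zero, such that $(\sigma,\bar\psi,\bar N)$ satisfies (3.2) on $\mathcal K$. Each $\bar N_{e^s}$ is a convex combination of values $N_{f,s'}$ with $s'\le s$.*

*Proof.* Let $\omega$ be a modulus of continuity of $\sigma$ on $X$, and let $0<\gamma<LT$.

**Step 1: Continuity.** Give the compact set $Y=\{(t,e^t)\}$ the distance $|y-y'|=L|t-t'|+\|a-a'\|$, where $y=(t,a)$ and $y'=(t',a')$. By causality, $\psi$ and $N$ are functions on $Y$.

Taking $s=0$ in (4.1) shows that $\psi$ is integrable along every path. Hence $\{\psi<\infty\}$ is dense in $Y$. Choose a finite $\gamma/2$-net of $Y$ within this set, and let $c$ bound $\psi$ on the net. Put $\lambda=2(c+\gamma)/\gamma$ and

$$
\psi_\lambda(y)=\inf_{z\in Y}\big\{\psi(z)+\lambda|y-z|\big\}.
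$$

This function is Lipschitz, nonnegative, zero at the origin, and at most $c+\lambda\gamma/2$. The open sets

$$
U_z=\{y:\psi(z)+\lambda|y-z|<\psi_\lambda(y)+\gamma\}
$$

cover $Y$, and $y\in U_z$ implies $|y-z|<\gamma$.

Let $y=(s,e^s)\in U_z$ with $z=(s',f^{s'})$, and let $s<t\le T-\gamma/L$. Continue $f$ using the increments of $e$:

$$
f(s'+u)=f(s')+e(s+u)-e(s)\qquad(0\le u\le t-s).
$$

This is possible because $s'+t-s\le T$. The points $(s+u,e^{s+u})$ and $(s'+u,f^{s'+u})$ remain within $|y-z|$ of each other. Their stresses therefore differ by at most $\omega(\gamma)$, and

$$
\psi_\lambda(s+u,e^{s+u})-\psi_\lambda(y)\le\psi_f(s'+u)-\psi_f(s')+\gamma .
$$

Applying (4.1) to $f$, we find that $\psi_\lambda$ and $N_z$ satisfy

$$
\Delta_e(s,t)\ge-\big(\gamma+2L\omega(\gamma)\big)(t-s)\qquad(t\le T-\gamma/L). \tag{A.13}
$$

Take a finite subcover that includes $U_0$, and remove the origin from its other members. Combine the corresponding $N_z$ by a subordinate partition of unity. This gives a continuous map $N^\lambda:Y\to\mathcal N$ that vanishes at the origin. Since $\Delta$ is affine in $N$, (A.13) holds for $(\psi_\lambda,N^\lambda)$.

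**Step 2: Removing explicit time.** We measure time from the moment when the strain first leaves a small ball. For $b\in[\gamma,2\gamma]$ and $a\in X$, let

$$
u_b(a)=\max\{\tau:|a(\tau)|\ge b\},\qquad\hat a(\tau)=a\big(\min(\tau,u_b(a))\big)-a\big(u_b(a)\big),
$$

with $\max\emptyset=0$. Then $y_b(a)=(u_b(a),\hat a)$ belongs to $Y$, and $\|\hat a-a\|\le2\gamma$. Define

$$
\bar\psi(a)=\frac1\gamma\int_\gamma^{2\gamma}\psi_\lambda(y_b(a))\,db,\qquad\bar N_a=\frac1\gamma\int_\gamma^{2\gamma}N^\lambda_{y_b(a)}\,db .
$$

Both vanish at $a=0$.

The function $b\mapsto u_b(a)$ is monotone, and $u_{b+r}(a)\le u_b(a')\le u_{b-r}(a)$ when $\|a-a'\|\le r<b$. Thus, for each $a$, the map $y_b$ is continuous at $a$ for all but countably many $b$. By dominated convergence, $\bar\psi$ and $\bar N$ are continuous.

Fix $e$ and $b$. Let $t_b\ge\gamma/L$ be the first time at which $|e|=b$, or $T$ if there is none. Put $\hat e(r)=e(t_b+r)-e(t_b)$, extended as a constant after time $T-t_b$. Then

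$$
y_b(e^t)=0\quad(t\le t_b),\qquad y_b(e^t)=\big(t-t_b,\hat e^{\,t-t_b}\big)\quad(t\ge t_b).
$$

Apply (A.13) to $\hat e$ between the times $(s-t_b)_+$ and $(t-t_b)_+$. This gives the same lower bound along $e$ on $[s,t]$, with $\sigma$, $\psi_\lambda$ and $N^\lambda$ evaluated at $y_b(e^r)$. Indeed, all three vanish before $t_b$.

Replacing that stress by $\sigma(e^r)$ costs at most $2L\omega(2\gamma)(t-s)$. Averaging over $b$ gives (3.2) with constant $\gamma+4L\omega(2\gamma)$, which is at most $\eta$ for small $\gamma$.

Finally, any nonzero $N_z$ that contributes to $\bar N_{e^s}$ has time coordinate at most $s-t_b+\gamma/L\le s$. ∎

**Proof of $1\Rightarrow2$.** Absence of aging and $\sigma(0)=0$ pass to the limit. Let $(\psi^j,N^j)$ be the quantities from Section 2.2 for the $j$th model, and set $\psi=\liminf_j\psi^j$. This function is causal, measurable in time, and zero at $t=0$.

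Fix $(s,e^s)$ with $s<T$ and $\psi_e(s)<\infty$. Choose a subsequence along which $\psi_e^j(s)\to\psi_e(s)$. For each $|H|\le L(T-s)$, apply (2.4) to the straight continuation that reaches $e(s)+H$ at time $T$. Since $\psi^j\ge0$, the sequence $N^j_{e,s}(H)$ is bounded above.

The sequence $N^j_{e,s}$ must then be bounded in $\mathcal N$. Otherwise, dividing by its norm would produce a nonzero limit that is nonpositive on a ball about zero, contrary to Lemma A.1. Let $N_{e,s}$ be a subsequential limit. This choice depends only on $(s,e^s)$, and it is zero for $s=0$. Fatou's lemma gives (4.1) for every continuation. At all remaining points, set $N_{e,s}=0$.

**Proof of $2\Rightarrow3$.** We first arrange that

$$
|\nabla N_{e,s}(H)|\le c_0|H|\qquad\text{for }|H|\le L(T-s), \tag{A.14}
$$

with one constant $c_0$. In the convex case there is nothing to prove.

In the polyconvex case, put $K=\Lambda L$, so that $|E_e(s,t)|\le K(t-s)^2/2$. The function $K(T-t)$ satisfies (4.1) with $N=0$. Replace $\psi$ by $\min(\psi,K(T-t))$, and replace $N$ by zero wherever the second entry is strictly smaller. This preserves (4.1) and the initial values. Straight continuations now give

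$$
N_{e,s}(H)\le\tfrac32K(T-s)^2\qquad\text{for }|H|\le L(T-s).
$$

Lemma A.1 yields (A.14).

Given $\varepsilon>0$, take $\eta$ from Proposition 3.3, and then take $(\bar\psi,\bar N)$ from Lemma A.2. By the last assertion of that lemma, $\bar N$ satisfies (A.14) with the same $c_0$. Proposition 3.3 gives a normalized network model with uniform error at most

$$
\varepsilon+\omega(\varepsilon)+c_0\varepsilon .
$$

Letting $\varepsilon\to0$ proves statement 3. The implication $3\Rightarrow1$ is immediate. ∎
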